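\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\constraint}[1]{\mbox{\sc #1}}
\newcommand{\nvalue}{\constraint{NValue}\xspace}
\newcommand{\atmost}{\constraint{AtMostNValue}\xspace}
\newcommand{\atleast}{\constraint{AtLeastNValue}\xspace}
\newcommand{\alldiff}{\constraint{All-Different}\xspace}
\newcommand{\lb}{\mathit{lb}}
\newcommand{\ub}{\mathit{ub}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Down}{\mathit{Down}}
\newcommand{\Atoms}{\mathcal{A}}
\newcommand{\tok}[1]{\langle #1\rangle}
\spnewtheorem*{runex}{Running Example}{\bf}{\it}
\spnewtheorem*{plainex}{Example}{\bf}{\it}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\hfill$\Box$\medskip}

\begin{document}
\title{Decomposing the \nvalue constraint when domains have holes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
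When all domains are intervals, propagation on a polynomial sized
decomposition of the \nvalue constraint finds the least number $\tau$ and the
greatest number $\mu$ of distinct values that the variables can take. We ask
how much of this survives when each domain may have up to $h$ holes. For every
fixed $h\geq1$, we determine the worst case answer up to factors
polylogarithmic in the size of the problem. We give a polynomial sized
decomposition on which propagation infers a lower bound of at least
$\tau^{1/(h+1)}/(4h+4)$ and an upper bound of at most $\mu^2$. We then prove,
with no complexity assumption, that neither exponent can be improved by
enforcing domain consistency on any decomposition whose domains and constraint
tables have polynomial size. The exponent 2 is forced by just one hole per
domain. By contrast, a polynomial time propagator achieves $\tau/(h+1)$ and
$\mu$.
\end{abstract}

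\sloppy
\section{Introduction}

A solver can support a global constraint in two ways. It can run a dedicated
propagator, or it can propagate a decomposition into constraints of small
arity. For counting constraints, the second option is often as strong as the
first. A good example is $\nvalue([X_1,\ldots,X_n],N)$, which says that the
$X_i$ take exactly $N$ distinct values. Bessiere, Katsirelos, Narodytska,
Quimper and Walsh showed that bound consistency on \nvalue is achieved by a
decomposition built from a ``pyramid'' of counters, one for each interval of
values \cite{source}. If the domains are intervals, their decomposition thus
finds both the least number $\tau$ and the greatest number $\mu$ of distinct
values that the variables can take.

Domains are often not intervals. In the Queen's graph benchmark of
\cite{source}, for instance, they are full of holes. Once holes are allowed, no
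polynomial sized decomposition achieves domain consistency \cite{circuit}. This
rules out exact bounds on $N$, but it leaves room for good ones. We therefore
ask a quantitative question. \emph{If each domain has at most $h$ holes, how
good are the bounds on $N$ that a polynomial sized decomposition can
guarantee?}

We show that every additional hole changes the exponent of the lower bound,
whilst only the first hole changes that of the upper bound. For fixed $h$, the
picture is as follows.

\begin{center}
\begin{tabular}{l|c|c}
 & \ lower bound on $N$\ \ & \ upper bound on $N$\ \\ \hline
decomposition, $h=0$ \cite{source} & $\tau$ & $\mu$\\
decomposition, $h\geq1$ (this paper) & $\tau^{1/(h+1)}/(4h+4)$ & $\mu^2$\\
polynomial time propagator (known)\ \ & $\tau/(h+1)$ & $\mu$
\end{tabular}
\end{center}

We give decompositions that achieve the middle row (Theorems~\ref{t:most} and
\ref{t:least}). The first is a higher dimensional pyramid, which we analyse by
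necklace splitting. The second is a short application of the Erd\H{o}s--Szekeres
theorem. We then prove that, in the worst case, no decomposition with domains
and tables of polynomial size improves either entry by more than a
polylogarithmic factor (Theorems~\ref{t:mostlb} and \ref{t:leastlb}). Improving
either exponent takes size $2^{n^{\Omega(1)}}$.

The closest earlier result is Rao's lower bound on monotone circuits for
matching \cite{rao}. It yields a square root barrier for the lower bound on $N$,
and a quadratic barrier for the upper bound when the number of holes is
unrestricted. To the best of our knowledge, the exponent $1/(h+1)$ for
$h\geq2$, the decomposition that attains it, and the quadratic barrier with one
hole per domain are new. Section~\ref{s:related} gives a fuller comparison.

\section{Background}

We write $[a,b]$ for the integers from $a$ to $b$. The variables
$X_1,\ldots,X_n$ have initial domain $[1,d]$, and $N$ has initial domain
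$[1,n]$. A \emph{state} is a tuple $D=(D_1,\ldots,D_n)$ of non-empty subsets of
$[1,d]$, the current domains of the $X_i$. A \emph{hole} of a set is a maximal
run of missing values between its minimum and its maximum. A set has at most $h$
holes iff it is a union of at most $h+1$ intervals. An \emph{$h$-state} is a
state in which every domain has at most $h$ holes. Throughout, $s=h+1$.

A constraint is \emph{domain consistent} (DC) iff each value of each of its
variables extends to a satisfying tuple within the current domains. It is
\emph{bound consistent} (BC) iff the minimum and maximum of each variable extend
to a satisfying tuple within the ranges of the domains. Enforcing DC on a set of
constraints removes unsupported values until a fixed point is reached, and
\emph{fails} if a domain becomes empty. It never removes a value that belongs to
a solution, and smaller starting domains give a smaller fixed point.

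A \emph{decomposition} of a global constraint is a set of constraints of bounded
arity, on the original variables and possibly new ones, whose solutions project
onto exactly those of the global constraint. It depends on $n$ and $d$, and is
posted before search produces the state. Its \emph{size} $S$ is the number of
variable/value pairs in the initial domains plus the number of entries in the
tables of allowed tuples. In particular $S\geq nd$, and a decomposition of
polynomial size has domains of polynomial size. This model covers unit
propagation on clauses, as well as long sums with polynomially bounded terms,
since both can be cut into ternary constraints without losing any pruning.

We use four known theorems.

\begin{description}
\item[Necklace splitting \cite{gw,aw}.] Suppose a row of beads has at most three
types, with an even number of beads of each type. Then it can be cut in at most
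three places, and the pieces shared between two players, so that each player
gets half of the beads of each type.

\item[Kaiser's theorem \cite{kaiser}.] Suppose each member of a finite family of
non-empty sets is a union of at most $s$ intervals, and at most $\nu$ members
are pairwise disjoint. Then some set of at most $(s^2-s+1)\nu$ points meets
every member. (The theorem concerns closed real intervals. If the endpoints are
integers, the points can be rounded down.)

\item[The Erd\H{o}s--Szekeres theorem \cite{es}.] A sequence of distinct numbers
whose longest increasing and decreasing subsequences have lengths $a$ and $b$
has at most $ab$ terms.

\item[Janson's inequality {\cite[Theorem 2.14]{jlr}}.] Let $W$ be a random subset
of a finite set, with elements chosen independently. Let $T_1,\ldots,T_q$ be
non-empty subsets with positive rational weights $\omega_1,\ldots,\omega_q$. Put
\[
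E=\sum_a\omega_a\Pr[T_a\subseteq W],\qquad
\Delta=\sum_{T_a\cap T_b\neq\emptyset}\omega_a\omega_b\Pr[T_a\cup T_b\subseteq W],
\]
where the second sum is over ordered pairs and includes $a=b$. Then $W$ contains
no $T_a$ with probability at most $\exp(-E^2/(2\Delta))$. (The usual statement
has unit weights. Rational weights follow by scaling and repeating sets.)
\end{description}

\section{\nvalue constraint}

The constraint $\nvalue([X_1,\ldots,X_n],N)$, due to Pachet and Roy
\cite{pachet}, holds iff $|\{X_1,\ldots,X_n\}|=N$. Replacing $=$ by $\leq$ or
$\geq$ gives \atmost and \atleast. For a state $D$, let $\tau(D)$ and $\mu(D)$ be
the least and greatest number of distinct values in a tuple of
$D_1\times\cdots\times D_n$. Thus $\tau(D)$ is the size of a smallest set that
meets every domain, and $\mu(D)$ is the size of a maximum matching between
variables and values.

Given a decomposition, let $\lb(D)$ and $\ub(D)$ be the minimum and maximum of
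$N$ after DC is enforced from the state $D$, with all other variables starting
from their initial domains. As no solution is lost,
\[ \lb(D)\leq\tau(D)\leq\mu(D)\leq\ub(D). \]

\subsection{Simple decomposition}

Our starting point is the simple decomposition in \cite{source}, in which a 0/1
variable $B_v$ records whether the value $v$ is used:
\begin{align}
& X_i=v\rightarrow B_v=1 && \forall\,1\leq i\leq n,\ 1\leq v\leq d \label{e:s1}\\
& B_v=1\rightarrow\textstyle\bigvee_{i}X_i=v && \forall\,1\leq v\leq d\\
& \textstyle\sum_{v}B_v=N \label{e:s3}
\end{align}
Call a set of constraints \emph{implied} iff every solution of \nvalue extends
to a solution of them. Adding implied constraints with fresh auxiliary variables
to \eqref{e:s1}--\eqref{e:s3} gives another decomposition of \nvalue. Both of our
constructions have this form, so they can be posted together.

\subsection{Domains with holes}

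One hole per domain is enough to make reasoning about ranges useless. If
$D_i=\{i,n+i\}$ for all $i$, then $\tau(D)=n$. However, every range contains the
value $n$, so BC on \nvalue does not even remove $N=1$.

\begin{runex}
Take $n=4$, $d=8$ and the following 1-state:
\[
{\scriptsize
\begin{array}{c|cccccccc}
 &1&2&3&4&5&6&7&8\\ \hline
X_1&\ast& & & & &\ast& & \\
X_2& &\ast& & & & & &\ast\\
X_3& & &\ast& &\ast& & & \\
X_4& & & &\ast& & &\ast&
\end{array}}
\]
The domains are pairwise disjoint, so $N=4$ in every solution. All four ranges
contain the value 4, so $N=1$ survives BC on \nvalue. It also survives DC on
\eqref{e:s1}--\eqref{e:s3}.
\end{runex}

A global propagator suffers much less. It can compute $\mu(D)$ by matching. It
can also compute the linear relaxation $\tau^*\leq\tau(D)$ of the hitting set
problem \cite{filtering}. On an $h$-state, a standard argument gives
$\tau^*\geq\tau(D)/s$ (see \cite{alon}). Indeed, in an optimal fractional
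solution each domain contains an interval of weight at least $1/s$. At most
$s\tau^*$ of these intervals are pairwise disjoint, so at most $s\tau^*$ values
suffice to meet them all.

\section{\atmost constraint}

The pyramid of \cite{source} counts the values used in each interval. A domain
with $h$ holes consists of up to $s$ intervals, so we work with $s$ copies of the
line of values. A \emph{box} is a tuple $U=(U_1,\ldots,U_s)$ in which each $U_j$
is a union of at most three intervals of $[1,d]$. The \emph{full box} $\top$ has
$[1,d]$ in every coordinate. Two boxes $U'$ and $U''$ \emph{split} $U$ iff $U'_j$
and $U''_j$ are disjoint subsets of $U_j$ for every $j$.

For each box we introduce 0/1 variables $A_{iU}$ and a counter $M_U$ with domain
$[0,sn]$, and we post:
\begin{align}
& A_{iU}=1\iff X_i\in U_1\cup\cdots\cup U_s && \forall\, i,U \label{e:m1}\\
& A_{iU}\leq M_U && \forall\, i,U \label{e:m2}\\
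& M_{U'}+M_{U''}\leq M_U && \forall\, U',U''\text{ that split }U \label{e:m3}\\
& M_\top\leq sN \label{e:m4}
\end{align}
For fixed $h$ there are $O(d^{6s})$ boxes, so the size is polynomial.

\begin{runex}
Here $s=2$. By \eqref{e:m1} and \eqref{e:m2}, the counters of the boxes
$(\{1\},\{6\})$, $(\{2\},\{8\})$, $(\{3\},\{5\})$ and $(\{4\},\{7\})$ are at
least 1. By \eqref{e:m3}, those of $([1,2],\{6,8\})$ and $([3,4],\{5,7\})$ are
at least 2, so that of $([1,4],[5,8])$ is at least 4. The same holds for
$([5,8],[1,4])$. These last two boxes split $\top$. Hence $M_\top\geq8$, and
\eqref{e:m4} gives $N=4$.
\end{runex}

In general the domains can be interleaved in a different way in each coordinate,
and a split loses many of them. The next lemma shows that each half of a split
can keep a fraction $2^{-s}$.

Fix an $h$-state and a set of variables whose domains are pairwise disjoint.
Write each of these domains as $D_i=I_{i1}\cup\cdots\cup I_{is}$ with non-empty
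intervals $I_{ij}$, repeating an interval if necessary. For each $j$, the
intervals $I_{ij}$ of different variables are disjoint. We say that a box $U$
\emph{carries} such a variable $X_i$ iff $I_{ij}\subseteq U_j$ for all $j$.

\begin{lemma}\label{l:split}
If a box carries $2^sg$ variables, where $g\geq1$ is an integer, then it is split
by two boxes that each carry $g$ variables.
\end{lemma}
\myproof
Let $U$ be the box, and let $G'_0=G''_0$ be the set of $2^sg$ variables. For
$j=1,\ldots,s$ in turn, we construct disjoint sets $U'_j,U''_j\subseteq U_j$,
each a union of at most three intervals, such that
\[
G'_j=\{X_i\in G'_{j-1}\mid I_{ij}\subseteq U'_j\}\quad\text{and}\quad
G''_j=\{X_i\in G''_{j-1}\mid I_{ij}\subseteq U''_j\}
\]
both have size $2^{s-j}g$. These two sets are disjoint for $j\geq1$. At the end,
$U'$ carries $G'_s$ and $U''$ carries $G''_s$, as required.

At step $j$, regard each interval $I_{ij}$ with $X_i\in G'_{j-1}\cup G''_{j-1}$
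as a bead. For $j=1$ these beads have a single type. For $j>1$ they have two
types, according to which of the two sets contains $X_i$. We also use exactly two
beads of a further type. These are the holes of $U_j$, completed by dummy beads
to the right of $d$ if $U_j$ has fewer than two holes. All the beads are disjoint
intervals, so they form a row, and each type has an even number of beads.

Split this necklace with at most three cuts, extend the pieces to a partition of
the integers into intervals, and merge adjacent pieces that go to the same
player. The pieces now alternate between the players, so each player has at most
two. Let $U'_j$ and $U''_j$ be the parts of $U_j$ that the two players receive.
Each player gets half of each type, so $G'_j$ and $G''_j$ have the stated size. A
piece that contains $q$ holes of $U_j$ meets $U_j$ in at most $q+1$ intervals.
Each player has at most two pieces and at most one hole, so $U'_j$ and $U''_j$
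are unions of at most three intervals.
\myqed

Sharing out the holes of $U_j$ as well as the variables is what keeps the boxes
simple. We can therefore apply the lemma recursively.

\begin{theorem}\label{t:most}
Constraints \eqref{e:m1}--\eqref{e:m4} are implied by \nvalue. On every $h$-state
$D$, enforcing DC on them gives
\[ \lb(D)\ \geq\ \frac{\tau(D)^{1/(h+1)}}{4(h+1)}. \]
\end{theorem}
\myproof
Given a solution of \nvalue whose set of values is $K$, define $A_{iU}$ by
\eqref{e:m1} and put $M_U=\sum_j|K\cap U_j|$. This satisfies all the constraints.

Now take a largest set of variables with pairwise disjoint domains in $D$, and
let $\nu$ be its size. We claim that, at the fixed point, $\min(M_U)\geq2^r$ for
every box $U$ that carries $2^{sr}$ of them. If $r=0$, then $U$ carries some
$X_i$, so $D_i\subseteq U_1\cup\cdots\cup U_s$. Constraint \eqref{e:m1} sets
$A_{iU}=1$, and \eqref{e:m2} gives $M_U\geq1$. If $r>0$, the claim follows from
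Lemma~\ref{l:split}, induction and \eqref{e:m3}.

The full box carries all $\nu$ variables. Taking $r=\lfloor(\log_2\nu)/s\rfloor$
and using \eqref{e:m4}, we get $s\cdot\lb(D)\geq2^r\geq\nu^{1/s}/2$. By Kaiser's
theorem, $\tau(D)\leq(s^2-s+1)\nu\leq2^s\nu$. Hence
$\nu^{1/s}\geq\tau(D)^{1/s}/2$.
\myqed

The proof needs DC only on the channelling constraints \eqref{e:m1}. On the
inequalities \eqref{e:m2}--\eqref{e:m4}, BC suffices.

\section{\atleast constraint}

To bound $N$ from above, we measure the longest increasing and decreasing
subsequences of $X_1,\ldots,X_n$. We introduce 0/1 variables $E_{iv}$, and
variables $\Up_{iv}$ and $\Down_{iv}$ with domain $[0,n]$ that are fixed to 0 when
$i=0$ or $v=0$. For $1\leq i\leq n$ and $1\leq v\leq d$ we post the usual dynamic
program, followed by one product:
\begin{align}
& E_{iv}=1\iff X_i=v \label{e:l1}\\
& \Up_{iv}=\max\bigl(\Up_{(i-1)v},\ \Up_{i(v-1)},\ \Up_{(i-1)(v-1)}+E_{iv}\bigr)
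  \label{e:l2}\\
& \Down_{iv}=\max\bigl(\Down_{(i-1)v},\ \Down_{i(v-1)},\
  \Down_{(i-1)(v-1)}+E_{i(d+1-v)}\bigr) \label{e:l3}\\
& N\leq\Up_{nd}\cdot\Down_{nd} \label{e:l4}
\end{align}

\begin{plainex}
Let $n=d=10$, $D_1=\cdots=D_9=\{1,10\}$ and $D_{10}=[1,10]$, so that $\mu(D)=3$.
The value $N=10$ survives both BC on \nvalue and DC on \eqref{e:s1}--\eqref{e:s3}.
No assignment has a strictly monotone subsequence of length 3, and propagating
\eqref{e:l1}--\eqref{e:l4} gives $N\leq2\cdot2=4$.
\end{plainex}

\begin{theorem}\label{t:least}
The $O(nd)$ constraints \eqref{e:l1}--\eqref{e:l4} are implied by \nvalue. On
every state $D$, with any number of holes, enforcing DC on them gives
$\ub(D)\leq\mu(D)^2$.
\end{theorem}
\myproof
For a complete assignment, \eqref{e:l1}--\eqref{e:l3} make $\Up_{nd}$ and
$\Down_{nd}$ the lengths of its longest strictly increasing and strictly
decreasing subsequences. The Erd\H{o}s--Szekeres theorem, applied to the first
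occurrences of the $N$ values, gives \eqref{e:l4}.

For a state $D$, let $u_{iv}$ be the length of a longest sequence of pairs
$(i',v')$, strictly increasing in both coordinates, with $i'\leq i$, $v'\leq v$
and $v'\in D_{i'}$. These numbers obey recurrence \eqref{e:l2} with $E_{iv}$
replaced by 1 if $v\in D_i$ and by 0 otherwise. By induction,
$\max(\Up_{iv})\leq u_{iv}$ at the fixed point. Any such sequence is a matching
between variables and values, so $\max(\Up_{nd})\leq\mu(D)$. Symmetrically,
$\max(\Down_{nd})\leq\mu(D)$. Constraint \eqref{e:l4} now gives the bound.
\myqed

\section{Stronger decompositions}

We now show that both exponents are optimal. We turn propagation into a monotone
circuit, and apply Razborov's approximation method \cite{razborov} in the
probabilistic form used by Rossman \cite{rossman}. The main step is a sunflower
lemma (Lemma~\ref{l:core}) that serves for both halves of \nvalue. It has to
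respect the fact that a variable takes only one value.

\subsection{From propagation to circuits}

A \emph{monotone circuit} has binary AND and OR gates and may use the constants 0
and 1. The next lemma is the translation of \cite{circuit}, which we restate for
tables.

\begin{lemma}[adapted from \cite{circuit}]\label{l:circuit}
Fix a decomposition of size $S$ and a starting domain for $N$. There is a monotone
circuit with at most $S^2$ gates whose inputs are the truth values of
``$v\in D_i$'' and which accepts iff enforcing DC from $D$ does not fail. There is
also one whose inputs are the truth values of ``$v\notin D_i$'' and which accepts
iff it fails.
\end{lemma}
\myproof
Let there be $a\geq2$ variable/value pairs and $b$ table entries, so $S=a+b$. In
one round of propagation, a tuple is alive iff all its entries are alive. A pair
stays alive iff it was alive and it occurs in a live tuple of every constraint on
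its variable. One round takes at most $3b$ gates, and $a$ rounds reach the fixed
point. Testing that no domain is empty takes at most $a$ further gates. The total
is at most $3ab+a\leq(a+b)^2$. Exchanging AND with OR, and 0 with 1, gives the
second circuit.
\myqed

\subsection{Approximating the circuit}

Fix a set $V$ of values and an integer $k$ with $1\leq k\leq\min(|V|,n)$. We draw
a random \emph{sample} $Q=(K,Z,f)$ as follows. Independently, each value of $V$
is put in $K$ with probability $k/(4|V|)$, and each index in $[1,n]$ is put in $Z$
with probability $k/(4n)$. Then $f(1),\ldots,f(n)$ are drawn independently and
uniformly from $K$. If $K$ is empty, they all equal $\min V$. The sample is
\emph{small} iff $|K|\leq k$ and $|Z|\leq k$. By Markov's inequality, this happens
with probability at least $1/2$. In a small sample, $f$ takes at most $k$ values.

We describe samples by three kinds of \emph{token}, each with a nominal
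probability $p$:
\begin{center}
\begin{tabular}{c|c|c}
\ token\ \ & \ held by $Q$ iff\ \ & \ $p$\ \\ \hline
$\tok{v}$ & $v\in K$ & \ $k/(4|V|)$\\
$\tok{X_i}$ & $i\in Z$ & $k/(4n)$\\
$\tok{X_i=v}$\ \ & $f(i)=v$ & $1/k$
\end{tabular}
\end{center}
For a set $Y$ of tokens, $p(Y)$ is the product of their nominal probabilities. A
set of tokens is \emph{regular} iff it has at most one token $\tok{X_i=v}$ for
each $i$, and contains $\tok{v}$ whenever it contains $\tok{X_i=v}$.

\begin{lemma}\label{l:spread}
Let $T$ be a random non-empty regular set of at most $r$ tokens, drawn with
rational probabilities. Suppose that $0<\theta\leq1/r$ and that
$\Pr[Y\subseteq T]\leq p(Y)\theta^{|Y|}$ for all non-empty $Y$. Then the
probability that $Q$ is small and holds no set in the support of $T$ is at most
$\exp(-1/(4r\theta))$.
\end{lemma}
\myproof
Call it a success if some set in the support is held. First suppose that all
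tokens are held independently with their nominal probabilities. Apply Janson's
inequality to the support, giving a set $T_a$ the weight $\Pr[T=T_a]/p(T_a)$. Then
$E=1$ and
\[
\Delta=\sum_{T_a\cap T_b\neq\emptyset}\frac{\Pr[T=T_a]\Pr[T=T_b]}{p(T_a\cap T_b)}
\leq\max_a\sum_{\emptyset\neq Y\subseteq T_a}\frac{\Pr[Y\subseteq T]}{p(Y)}
\leq(1+\theta)^r-1\leq2r\theta .
\]
So the independent model fails with probability at most $\exp(-1/(4r\theta))$.

The pair $(K,Z)$ has the same distribution in this model as in $Q$. It thus
suffices to fix $K$ and $Z$ with $|K|\leq k$, and to show that success is at least
as likely under $Q$. By regularity, a token $\tok{X_i=v}$ matters only if
$v\in K$, so there is nothing to prove if $K$ is empty. Otherwise, for
$i=1,\ldots,n$ in turn, replace the independent tokens $\tok{X_i=v}$ by the single
token $\tok{X_i=f(i)}$. At step $i$, condition on all other tokens. By regularity,
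either success is already certain, or there is a set $K'\subseteq K$ such that we
succeed iff $\tok{X_i=v}$ is held for some $v\in K'$. This event has probability
at most $|K'|/k$ before the replacement, and $|K'|/|K|\geq|K'|/k$ after it.
\myqed

Next, let $\Atoms$ be a finite set of at least three \emph{atoms}. Each atom has
an \emph{owner} in $[1,n]$, and is either true or false in each sample. A
\emph{term} is a set of atoms with distinct owners. It is true iff all its atoms
are true.

An \emph{$(L,\beta)$-pricing} consists of two things. The first is a family of
subsets of $\Atoms$, called \emph{cells}, with positive prices $\gamma(c)$. The
set $\Atoms$ must be a cell of price 1, and every singleton must be a cell of
price $\beta$. The second is a \emph{route} $R(c,a)$ for each non-singleton cell
$c$ and each atom $a\in c$. If $i$ owns $a$, the route is either $\{\tok{X_i}\}$
or $\{\tok{v},\tok{X_i=v}\}$ for some $v\in V$. We require:
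\begin{description}
\item[(P1)] The atom $a$ is true in every sample that holds $R(c,a)$.
\item[(P2)] For each non-singleton cell $c$ and each non-empty set $Y$ of tokens,
the set $\{a\in c\mid Y\subseteq R(c,a)\}$ is covered by cells of total price at
most $\gamma(c)\,p(Y)/L^{|Y|}$.
\end{description}
A route is one way of making an atom true. Allowing it to depend on the cell lets
us use a part of the atom that the cell has not yet determined.

\begin{lemma}\label{l:core}
Suppose there is an $(L,\beta)$-pricing. Let $F$ be a family of more than
$\beta^{-t}$ terms of size $t$, where $t\geq1$ and $2t^2\leq L$. Then some proper
subset $C$ of a member of $F$ satisfies
\[
\Pr[Q\text{ is small, }C\text{ is true, and no member of }F\text{ is true}]
\ \leq\ \exp\bigl(-L/(8t^2)\bigr).
\]
\end{lemma}
\myproof
Order each member of $F$ arbitrarily, so that $F\subseteq\Atoms^t$. Choose cells
$c_1,\ldots,c_t$ that maximize
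\begin{equation}\label{e:ratio}
\frac{|F\cap(c_1\times\cdots\times c_t)|}{\gamma(c_1)\cdots\gamma(c_t)},
\end{equation}
and let $F'=F\cap(c_1\times\cdots\times c_t)$. Taking every cell to be $\Atoms$
gives a ratio above $\beta^{-t}$, whilst taking only singletons gives at most
$\beta^{-t}$. Hence $F'$ is non-empty, and so is the set $J$ of positions $j$ at
which $c_j$ is not a singleton. Let $C$ consist of the atoms in the singleton
cells. It is a proper subset of every member of $F'$.

Draw $(a_1,\ldots,a_t)$ uniformly from $F'$ and put
$T=\bigcup_{j\in J}R(c_j,a_j)$. This set is non-empty and has at most $2t$ tokens.
It is regular because the owners are distinct. If a non-empty set $Y$ is contained
in $T$, then $Y$ can be partitioned into sets $Y_j\subseteq R(c_j,a_j)$, $j\in J$,
some of which may be empty. There are at most $t^{|Y|}$ ways to distribute $Y$
among the positions. Fix one of them. For each $j$ with $Y_j\neq\emptyset$, the
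atom $a_j$ must lie in one of the cells $c'_j$ that (P2) provides for $c_j$ and
$Y_j$. At all other positions put $c'_j=c_j$. As \eqref{e:ratio} is maximal,
\[
\Pr[a_j\in c'_j\text{ for all }j]\ \leq\ \prod_j\gamma(c'_j)/\gamma(c_j).
\]
Summing over the choices of the $c'_j$ gives at most
$\prod_{j\in J}p(Y_j)/L^{|Y_j|}=p(Y)/L^{|Y|}$. Therefore
$\Pr[Y\subseteq T]\leq p(Y)(t/L)^{|Y|}$.

Apply Lemma~\ref{l:spread} with $r=2t$ and $\theta=t/L$. If $Q$ holds a set in the
support of $T$ and $C$ is true, then by (P1) some member of $F'$ is true. The bound
follows.
\myqed

The last lemma says that a small circuit cannot separate a well spread random term
from the small samples.

\begin{lemma}\label{l:approx}
Let $w\geq1$ be an integer, and suppose there is an $(L,\beta)$-pricing with
$L\geq128w^3\ln(|\Atoms|+1)$. Let $P$ be a random term such that
$\Pr[C\subseteq P]\leq(\beta/4)^{|C|}$ for all terms $C$ of size at most $2w$.
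Consider a monotone circuit with at most $4^w$ gates, and let each outcome of $P$
and of $Q$ determine a setting of its inputs. Suppose that each input $g$ has a
family $F_g$ of terms of size at most 1 such that:
\begin{description}
\item[(A)] if $g=1$ on $P$, then $P$ contains a member of $F_g$;
\item[(B)] if a member of $F_g$ is true in $Q$, then $g=1$ on $Q$.
\end{description}
If the circuit accepts every outcome of $P$, then it accepts some small sample.
\end{lemma}
\myproof
Put $\varepsilon=\exp(-L/(32w^2))\leq(|\Atoms|+1)^{-4w}$. We may assume that the
output is a gate. We visit the gates in order and give each gate $g$ a family
$F_g$ of terms of size at most $w$. Along the way we discard some outcomes of $P$
and some small samples, so that (A) and (B) hold for those that remain. The
constants 0 and 1 get the families $\emptyset$ and $\{\emptyset\}$.

Let $g$ have inputs $g'$ and $g''$. For an OR gate, start with
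$H=F_{g'}\cup F_{g''}$. For an AND gate, let $H$ consist of those unions
$C'\cup C''$, with $C'\in F_{g'}$ and $C''\in F_{g''}$, that are terms. In both
cases $H$ satisfies (B). It satisfies (A) as well, since every subset of $P$ is a
term.

Now repeat the following step as long as possible. Find a term $C\notin H$ of size
at most $2w$ such that the event ``$Q$ is small, $C$ is true, and no member of $H$
is true'' has probability at most $\varepsilon$. Discard the samples in this event
and add $C$ to $H$. This preserves (A) and (B), and there are at most
$(|\Atoms|+1)^{2w}$ steps.

At the end, $H$ has at most $\beta^{-t}$ inclusion minimal members of each size
$t\in[1,2w]$. Otherwise Lemma~\ref{l:core} would give a proper subset of one of
them that could still be added. So $P$ contains a minimal member of size $t$ with
probability at most $4^{-t}$. Let $F_g$ consist of the minimal members of size at
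most $w$, and discard the outcomes of $P$ that contain a larger minimal member.
These have probability at most $\sum_{t>w}4^{-t}=4^{-w}/3$. Conditions (A) and (B)
now hold for $F_g$.

Over all gates, the discarded outcomes of $P$ have probability at most $1/3$. The
discarded samples have probability at most
$4^w(|\Atoms|+1)^{2w}\varepsilon\leq1/4$, so some small sample remains. Let $g$ be
the output. By (A), $P$ contains a member of $F_g$ with probability at least $2/3$.
It contains a non-empty member with probability at most $\sum_{t\geq1}4^{-t}=1/3$.
Hence $F_g$ contains the empty term. By (B), the circuit accepts every remaining
small sample.
\myqed

\subsection{The lower bound on $N$}

We hide $m$ disjoint domains of size $s$ among variables whose domains are full.

\begin{theorem}\label{t:mostlb}
Consider a decomposition of \nvalue or \atmost of size $S$. Let $h\geq1$, $s=h+1$,
$w=\lceil\log_2S\rceil$ and $L=128sw^4$. For every integer $m\geq1$ with
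$n\geq32sL^2m$ and $d\geq sm$, there is an $h$-state $D$ with
\[
\tau(D)=m\qquad\text{and}\qquad
\lb(D)\leq k:=\bigl\lceil12sL\,m^{1/(h+1)}\bigr\rceil .
\]
In fact, enforcing DC from $D$ does not fail even if we impose $N\leq k$.
\end{theorem}
\myproof
Divide $V=[1,sm]$ into blocks $V_1,\ldots,V_s$ of size $m$. An atom is a pair
$(i,e)$, where $i\in[1,n]$ is its owner and $e=\{v_1,\ldots,v_s\}$ with
$v_j\in V_j$. Let $P$ be uniformly distributed over the terms of $m$ atoms whose
sets $e$ are pairwise disjoint. The state of $P$ has $D_i=e$ if $(i,e)\in P$, and
$D_i=[1,d]$ if $i$ owns no atom of $P$. It is an $h$-state with $\tau=m$. We show
that, for some $P$, DC does not fail under $N\leq k$. This is clear if $k\geq m$,
so assume $k<m$. Then $4sw\leq m\leq n$.

The atom $(i,e)$ is true in a sample iff $f(i)\in e$. Put
\[ \beta=\frac{8}{nm^{s-1}},\qquad\lambda=\frac{k}{4smL}. \]
Thus $\lambda=p(\tok{v})/L$ and $\lambda m\geq3m^{1/s}$. For $0\leq j<s$, a cell
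of \emph{level} $j$ consists of all atoms with given $v_1,\ldots,v_j$, and has
price $\lambda^j$. The only other cells are the singletons. In a cell of level $j$,
the route of $(i,e)$ is $\{\tok{v_{j+1}},\tok{X_i=v_{j+1}}\}$. Condition (P1) is
immediate. For (P2), take a cell of level $j$ and a non-empty subset $Y$ of one of
its routes. For all other $Y$ there is nothing to cover.
\begin{itemize}
\item If $Y=\{\tok{v}\}$ and $j<s-1$, the atoms concerned form one cell of level
$j+1$. Its price is $\lambda^{j+1}=\lambda^jp(Y)/L$.
\item If $Y=\{\tok{v}\}$ and $j=s-1$, there are $n$ atoms concerned. As singletons
they cost $n\beta=8m/m^s\leq3^sm/m^s\leq\lambda^s=\lambda^jp(Y)/L$.
\item If $Y$ contains $\tok{X_i=v}$, there are $m^{s-j-1}$ atoms concerned. As
singletons they cost
\[
\frac{8}{nm^j}\ \leq\ \frac{8\lambda^j}{n}\ \leq\ \frac{\lambda^j}{4smL^2}
\ \leq\ \frac{\lambda^jp(Y)}{L^{|Y|}} .
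\]
\end{itemize}
So we have an $(L,\beta)$-pricing. Since $|\Atoms|+1=nm^s+1\leq S^s$, we also have
$L\geq128w^3\ln(|\Atoms|+1)$.

The sets $e$ in $P$ form a uniformly random perfect matching of
$V_1\times\cdots\times V_s$, and their owners are given by a uniformly random
injection. So for a term $C$ of size $t\leq2w$,
\[
\Pr[C\subseteq P]\ \leq\ \bigl((n-2w)(m-2w)^{s-1}\bigr)^{-t}
\ \leq\ \Bigl(\frac{2}{nm^{s-1}}\Bigr)^{t}=(\beta/4)^t,
\]
where we used $n\geq m$ and $(1-2w/m)^s\geq1/2$.

Take the second circuit of Lemma~\ref{l:circuit}, with $[1,k]$ as the domain of
$N$. It has at most $S^2\leq4^w$ gates. Let the state of a sample have
$D_i=\{f(i)\}$. To the input ``$v\notin D_i$'' assign the terms $\{(i,e)\}$ with
$v\notin e$. If $v\notin D_i$ in the state of $P$, then $P$ contains one of these
terms. If one of them is true in a sample, then $f(i)\neq v$. Thus (A) and (B)
hold.

The state of a small sample has a solution with $N\leq k$, so the circuit accepts
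no small sample. By Lemma~\ref{l:approx}, it rejects the state of some $P$. On that
state DC does not fail.
\myqed

\subsection{The upper bound on $N$}

Here the hard states are simpler still. A few variables have full domains, and each
of the others chooses between the value 1 and one further value.

\begin{theorem}\label{t:leastlb}
Consider a decomposition of \nvalue or \atleast of size $S$. Let
$w=\lceil\log_2S\rceil$ and $L=128w^4$. For every integer $m\geq1$ with
$n\geq32L^2m$ and $d\geq m+1$, there is a 1-state $D$ with
\[
\mu(D)\leq2\bigl\lceil12L\sqrt m\bigr\rceil+1\qquad\text{and}\qquad\ub(D)\geq m .
\]
In fact, enforcing DC from $D$ does not fail even if we impose $N\geq m$.
\end{theorem}
\myproof
Let $k=\lceil12L\sqrt m\rceil$. If $k\geq m$, take for $D$ any complete assignment
with $m$ distinct values. So assume $k<m$, and let $V=[2,m+1]$. An atom is a pair
$(i,v)\in[1,n]\times V$ with owner $i$. It is true in a sample iff $i\in Z$ or
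$f(i)=v$.

Put $\beta=8/n$ and $\lambda=k/(4mL)$. Besides $\Atoms$ and the singletons, the
cells are the sets $c_v=[1,n]\times\{v\}$, each of price $\lambda$. The routes are
\[
R(\Atoms,(i,v))=\{\tok{v},\tok{X_i=v}\},\qquad R(c_v,(i,v))=\{\tok{X_i}\}.
\]
Condition (P1) is immediate, and (P2) again has three cases.
\begin{itemize}
\item For the cell $\Atoms$ and $Y=\{\tok{v}\}$, use the cell $c_v$, of price
$\lambda=p(Y)/L$.
\item For the cell $\Atoms$ and a subset $Y$ of a route with $\tok{X_i=v}\in Y$,
use one singleton, of price $8/n\leq1/(4mL^2)\leq p(Y)/L^{|Y|}$.
\item For the cell $c_v$ and $Y=\{\tok{X_i}\}$, use one singleton, of price
$8/n\leq k^2/(16mnL^2)=\lambda\,p(Y)/L$.
\end{itemize}
Since $|\Atoms|+1=nm+1\leq S$, we have $L\geq128w^3\ln(|\Atoms|+1)$. Let $P$ assign
distinct owners to the $m$ values of $V$, uniformly at random. A term of size
$t\leq2w$ lies in $P$ with probability at most
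$(n-2w)^{-t}\leq(2/n)^t=(\beta/4)^t$.

The state of $P$ has $D_i=\{1,v\}$ if $(i,v)\in P$, and $D_i=\{1\}$ if $i$ owns no
atom of $P$. The state of a sample has $D_i=[1,d]$ if $i\in Z$, and
$D_i=\{1,f(i)\}$ otherwise. Take the first circuit of Lemma~\ref{l:circuit}, with
$[m,n]$ as the domain of $N$. To the input ``$v\in D_i$'' assign the empty term if
$v=1$, the term $\{(i,v)\}$ if $v\in V$, and no term otherwise. Then (A) and (B)
hold.

The state of every $P$ has a solution with $N\geq m$, so the circuit accepts it. By
Lemma~\ref{l:approx}, the circuit also accepts the state $D$ of some small sample.
This is a 1-state on which DC does not fail. The variables outside $Z$ can use at
most $k+1$ values between them, and $|Z|\leq k$. Hence $\mu(D)\leq2k+1$.
\myqed

\begin{corollary}
Consider a family of decompositions of \nvalue with $d=n$, and let $n\to\infty$.
\begin{enumerate}
\item If the size is polynomial and $h\geq1$ is fixed, there are $h$-states with
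$\tau=\Omega(n/\log^8n)$ and $\lb=O(\tau^{1/(h+1)}\log^4n)$. There are also 1-states
with $\mu=O(\sqrt n)$ and $\ub=\Omega(n/\log^8n)$.
\item If the size is polynomial and $h=\lceil\log_2n\rceil$, there are $h$-states
with $\tau=\Omega(n/\log^{11}n)$ and $\lb=O(\log^6n)$.
\item Fix $h\geq1$ and $0<\delta\leq1$. If $\lb=\Omega(\tau^{1/(h+1)+\delta})$ on all
$h$-states, or $\ub=O(\mu^{2-\delta})$ on all 1-states, then the size is
$2^{\Omega(n^{\delta/20})}$.
\end{enumerate}
\end{corollary}
\myproof
Take $m=\lfloor n/(32sL^2)\rfloor$ in Theorem~\ref{t:mostlb} and
$m=\lfloor n/(32L^2)\rfloor$ in Theorem~\ref{t:leastlb}. Polynomial size gives
$w=O(\log n)$, which proves the first claim. For the second, note also that
$m^{1/s}\leq2$. For the third, suppose that $w\leq n^{\delta/20}$ for infinitely many
$n$. Then $L=O(n^{\delta/5})$ and $m=\Omega(n^{1-2\delta/5})$. The guarantee on $\lb$
would give $m^\delta=O(n^{\delta/5})$, and the guarantee on $\ub$ would give
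$m=O(n^{1-\delta/2})$. Both are false for large $n$.
\myqed

\section{Other related work}\label{s:related}

Beldiceanu gave propagators for \nvalue based on intervals and matchings
\cite{beldiceanu}. Bessiere {\it et al.} compared several lower bounds on $N$,
including the linear relaxation used above \cite{filtering}. Holes have previously
been studied as a parameter for running time. Enforcing DC on \nvalue is fixed
parameter tractable in the total number of holes \cite{fpt}, and Gaspers and Szeider
gave a polynomial kernel for the consistency of \atmost with the same parameter
\cite{gs}. We bound the number of holes in each domain, so their total can grow
with $n$.

The connection between decompositions and monotone circuits is due to Bessiere
{\it et al.} \cite{circuit}. They combined it with Razborov's lower bound for
perfect matching \cite{razborov} to rule out DC on \alldiff. That bound has since
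been raised to $2^{n^{1/3-o(1)}}$ by Cavalar {\it et al.} \cite{cgrss}, and to
$2^{\Omega(\sqrt n)}$ by Rao \cite{rao}. The latter has a gap version, which is
applied in \cite{andrades}. It takes $2^{\Omega(k/\sqrt m)}$ gates to separate
bipartite graphs on $m+m$ vertices with a perfect matching from those with no
matching of size $k$.

This gap version has two consequences for \nvalue. Reading the graph as a value
graph gives the quadratic barrier for $\ub$, but with no limit on the number of
holes. Using one variable for each of the $m^2$ possible edges, with the two ends as
its domain if the edge is present and a full domain otherwise, gives the square root
barrier for $\lb$ on 1-states. In both cases the dependence on $\log S$ is better
than ours. Theorem~\ref{t:leastlb} needs only one hole per domain.
Theorem~\ref{t:mostlb} gives the exponent $1/(h+1)$ for every $h$, and for fixed $h$
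it needs only $O(m\log^8S)$ variables.

The closure step in Lemma~\ref{l:approx}, and the use of Janson's inequality to
justify it, follow Rossman \cite{rossman}. Passing to a densest restriction, as in
\eqref{e:ratio}, is the usual way to obtain a spread family \cite{alwz}. Cores that
fix only part of an edge appear in the matching sunflowers of \cite{cgrss}. Our
additions are the prices and the routes that depend on the cell.

Finally, a natural way to generalize the pyramid would be to look for a single chain
of domains that is monotone in all $s$ coordinates. Among $\nu$ disjoint domains, the
multidimensional Erd\H{o}s--Szekeres theorem guarantees such a chain of length only
$\nu^{1/2^{s-1}}$ (see \cite{sz}). The exponent $1/s$ is known to arise for random
ordered matchings \cite{dgr}. Lemma~\ref{l:split} attains it in the worst case by
replacing the chain with a tree of splits.

\section{Conclusions}

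We have measured what holes cost a decomposition of \nvalue. With a fixed number
$h\geq1$ of holes per domain, the best bounds on $N$ that propagation can guarantee
in polynomial size are $\tau^{1/(h+1)}$ and $\mu^2$, up to polylogarithmic factors.
On interval domains, the results of \cite{source} suggest that a global propagator
mainly saves space. With a single hole per domain, it can also give polynomially
better bounds.

Our results also separate propagation from linear programming. In the direct encoding
of the simple decomposition, the linear relaxation forces the $B_v$ to form a
fractional hitting set, and so proves $N\geq\tau/(h+1)$. For $h\geq1$, no choice of
polynomially many auxiliary variables and implied constraints in our model lets
propagation match this guarantee.

The value of Theorem~\ref{t:most} is mainly theoretical, since the degree of its
polynomial grows with $h$, and we have not tested either decomposition in a solver.
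It remains open whether a much smaller decomposition attains the exponent $1/(h+1)$,
and what the exact logarithmic factors are.

\end{document}
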